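\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\avg}{\operatorname{avg}}

\begin{document}
\title{A Cubic Law for DNA Amplification\\ under Repeated Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a binary $T$-stage version of the synthesis--sequencing channel in which the only errors are deletions. Each stage replaces every strand by a random number of copies, with mean $b$ and finite variance. Each copy keeps every symbol independently with probability $s$. The last generation is read in random order, and the strand length may be an arbitrarily large multiple of the logarithm of the number of strands. For every $s$, we determine up to an absolute constant factor how large $b$ must be to stop the capacity from decaying exponentially in $T$. If $bs^3>1$, the capacity is at least $\exp(-O(T^{4/5}))$, although a read retains only a fraction $s^T$ of its input. If $bs^3$ is below an absolute constant, or if $bs^2<1$, the capacity decays exponentially. The critical amplification is thus of order $s^{-3}$, whereas the Kesten--Stigum bound predicts $s^{-1}$. Uniformly random strands need amplification of order at least $s^{-4}/\log(2/s)$.
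\end{abstract}

\section{Introduction}

A file stored in synthetic DNA is seldom read from the molecules first made for it. Synthesis yields several imperfect molecules per designed sequence, amplification copies them, and sequencing reads copies of copies. Each step adds redundancy. Each step also adds errors that all later copies inherit. We ask how much copying is needed to pay for the errors that copying creates.

Most capacity results for DNA storage treat one round of sampling, followed by memoryless noise and shuffling~\cite{SH,Lenz,WM,LR}. Goyal, Pearson, Ribeiro and Kas Hanna~\cite{GPRK} brought inherited errors into this theory. Their synthesis--sequencing channel has two rounds of sampling and noise. They found its capacity for substitution errors under conditions on the parameters, showed that it depends on the number of physical copies, and proposed the study of other noise models.

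With many rounds, the descendants of a strand form a tree. For binary substitutions of probability $p$ and mean offspring $b$, information about the root survives exactly above the Kesten--Stigum bound $b(1-2p)^2=1$~\cite{KS,EKPS}. For erasures with survival probability $s$, the threshold is $bs=1$. Much less is known when positions are lost. Andoni, Daskalakis, Hassidim and Roch~\cite{ADHR} reconstruct a root of length $L$ on a regular tree of large degree and depth $T$, for insertion and deletion probabilities $O(L^{-2/3}/T)$. Ganesh and Zhang~\cite{GZ} allow constant probabilities, provided that insertions nearly balance deletions. They recover the tree, and sums over long ancestral blocks, up to the Kesten--Stigum bound. For deletions alone, their form of that bound would again be $bs=1$. Coded trace reconstruction~\cite{CGMR,BLS} allows deletions alone, but has a single generation.

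We treat any number of generations and any constant deletion probability. The strands now shrink exponentially, so a decoder must recover the input at a far finer resolution than any one read offers. We show that the amplification needed to prevent exponential loss of capacity is $\Theta(s^{-3})$. The bound $bs=1$ is therefore wrong by a factor of order $s^{-2}$.

The exponent has a simple explanation. Store data in the positions of a few ones, and use the zeros as a ruler. After $t$ generations a given one survives in about $(bs)^t$ strands. Each reports its position with an error proportional to $s^{-t}$, so averaging should leave an error proportional to $(bs^3)^{-t/2}$. The difficulty is that the ones carry no labels. Neighbours are confused in deep generations, and the resulting bias is magnified at every step towards the root. Our code controls this bias with reference marks at every scale. Our converse shows that no code improves on the averaging count by more than a constant factor in $b$.

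\section{Channel Model}

Fix $s\in(0,1)$ and a law $Q$ on the nonnegative integers with mean $b$ and finite variance. A \emph{trace} of a binary string keeps each symbol independently with probability $s$ and deletes the rest. The channel input is a list of $M$ binary strands of length $L=\lfloor\beta\log M\rfloor$, which form generation $0$. Each strand of generation $t<T$ is replaced by $Q$ independent traces, with a fresh draw of $Q$ for each strand. The strands of generation $T$ are the \emph{reads}, and the output is their list in uniformly random order. For $T=2$ this is the architecture of~\cite{GPRK}, with equal sampling laws and deletion noise.

\subsection{Basic notation for the channel model}

Logarithms are to base $2$. For a single input strand $x$, let $V_T(x)$ consist of its genealogical tree and the reads, attached to the leaves. Constants may depend on $s$ and $Q$ unless they are called absolute.

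\subsection{Capacity of the multi-stage channel}

\begin{definition}
A rate $R$ is achievable if there are codes with at least $2^{MLR}$ codewords whose average error probability tends to $0$ as $M\to\infty$. Let $C_T(\beta)$ be the supremum of the achievable rates, and let $C_T=\sup_\beta C_T(\beta)$.
\end{definition}

The decoder can simulate further stages, so $C_T$ is nonincreasing in $T$. The next lemma removes the shuffling. It combines indexing with Dobrushin's device of revealing block boundaries~\cite{Dob}.

\begin{lemma}\label{lem:pool}
If $X'$ is uniform on a subset of $\{0,1\}^n$, then
\[
\frac{I(X';V_T(X'))-b^T\log(n+1)}{n}\le C_T\le\limsup_{L\to\infty}\ \max_{X\in\{0,1\}^L}\frac{I(X;V_T(X))}{L},
\]
where the maximum is over the law of $X$.
\end{lemma}
\begin{proof}
For the upper bound, reveal the origin and genealogy of every read and apply Fano's inequality.

For the lower bound, recall that the deletion channel has positive capacity for every $s>0$~\cite{MD}. Hence some random block, of some length $n'$, has mutual information above $\log(n'+1)+2$ with its trace. Start each strand with a random index made of $A\log M$ such blocks. Attribute a read to an index if a prefix of the read splits into pieces whose information densities with these blocks average at least $\log(n'+1)+1$. The true index fails with probability $M^{-\Omega(A)}$. By a union bound over splittings, another index passes with probability at most $M^{-A}$. For a large constant $A$, all reads are attributed correctly with high probability. The indices occupy a fraction $O(1/\beta)$ of each strand.

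Fill the remainder with independent copies of $X'$. The genealogy, the placement of the reads on it and the ends of their indices have entropy $O(\log L)$ per strand. The block boundaries have entropy at most $b^T\log(n+1)$ per block. So each block contributes at least $I(X';V_T(X'))-b^T\log(n+1)-o(1)$ to the mutual information. The $M$ information densities are independent and have variance $O(L^2)$. Chebyshev's inequality and random coding complete the proof.
\end{proof}

\section{Our main result and its consequences}

\begin{theorem}[Converse bound]\label{thm:con}
There is an absolute constant $c_0>0$ such that $C_T\le e^{-\Omega(T)}$ whenever
\[
b<\max\{s^{-2},\,c_0s^{-3}\}.
\]
\end{theorem}

\begin{theorem}[Achievability bound]\label{thm:ach}
If $b>s^{-3}$, then $C_T\ge\exp(-O(T^{4/5}))$.
\end{theorem}

\begin{theorem}[Uniform inputs]\label{thm:unif}
There is an absolute constant $c_1>0$ with the following property. If $b<c_1s^{-4}/\log(2/s)$ and $X$ is uniform on $\{0,1\}^L$, then $\limsup_L I(X;V_T(X))/L\le e^{-\Omega(T)}$.
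\end{theorem}

These are proved in Sections~\ref{sec:con}, \ref{sec:ach} and~\ref{sec:unif}. As an example, let every stage double the pool. The capacity decays at most subexponentially when the deletion probability is below $1-2^{-1/3}\approx0.206$. It decays exponentially above $1-2^{-1/2}\approx0.293$. If deleted positions were marked, it would stay bounded away from zero for all deletion probabilities below $1/2$.

Two consequences stand out. First, growth of the total amount of DNA, which is the condition $bs>1$, does not protect the data. For $s^{-1}<b<s^{-2}$, a constant fraction of the input symbols survives somewhere in the pool, and the capacity still vanishes exponentially. Second, the choice of code moves the transition. For small $s$ there is a range of $b$ in which uniform strands lose information exponentially fast and our sparse strands do not.

We leave two questions open. We do not prove that the transition is exactly at $bs^3=1$, and we do not prove that $C_T$ stays bounded away from zero above it. We also make no attempt to minimize $\beta$, which grows with $T$ in our construction.

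\section{Converse bound}\label{sec:con}

We show that the reads barely depend on the order of nearby symbols. Exchanging $01$ and $10$ affects a copy only if both symbols survive, which gives a factor $s^2$ per stage. The third factor comes from copies in which only one of the two survives. Together with a neighbouring symbol, that survivor imitates either order and masks the difference.

\subsection{Proof of converse bound}

Suppose first that $bs^2<1$. Cut the input into blocks of length $n$ and reveal their boundaries in all reads. Except with probability at most $n^2(bs^2)^T$, no read contains two symbols of a given block. This event is independent of the input. On it, the law of the block's output depends only on its number of ones. Thus
\[
C_T\le\frac{\log(n+1)}{n}+n^2(bs^2)^T,
\]
and we take $n=\lceil(bs^2)^{-T/3}\rceil$.

It remains to treat $s^{-2}\le b<c_0s^{-3}$. This forces $s<c_0$, so we may assume that $s$ is small.

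\begin{claim}\label{cl:perm}
There is $\gamma>0$ such that the following holds for all large $h$. Every string $y$ of length at most $L$ has at most $2^{-\gamma h}L+2^{O(h)}$ \emph{exceptional} positions. If $y'$ is obtained by permuting at most $2^{h/4}$ consecutive symbols of $y$, starting at a position that is not exceptional, then $V_h(y)$ and $V_h(y')$ are within total variation distance $2^{-h}$.
\end{claim}

Insensitivity to one block at a time bounds the information only when the blocks are independent. We use the first few generations to reduce to that case. Let $t=\lfloor\varepsilon T\rfloor$ and $h=T-t$. Let $X$ have any law, let $Y$ result from $t$ successive traces of $X$, and let $V=V_h(Y)$. Cut $X$ into blocks of length $n_1$. Let $S$ record the number of ones and the number of subsequences $01$ in each block. The subtrees below generation $t$ are parallel channels, so
\begin{equation}\label{eq:split}
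I(X;V_T(X))\le H(S)+b^tI(Y;V\mid S)\le H(S)+b^tI(X;Y\mid S)+b^tI(Y;V\mid X).
\end{equation}
If at most two symbols of a block reach $Y$, their law is determined by $S$. Hence $I(X;Y\mid S)\le L(n_1s^t)^3$.

For the last term, fix $X=x$ and cut it into blocks of length $n$. Their outputs $Y_B$ are independent. Let $S'$ record the length and the number of ones of every $Y_B$. Then
\[
I(Y;V)\le H(S')+\sum_B I(Y_B;V\mid S',(Y_{B'})_{B'\ne B}).
\]
We use the continuity of conditional entropy~\cite{Win}. For a variable with $N$ values, changing the joint law by $\tau$ in total variation changes its conditional entropy by at most $\tau\log N+2\sqrt\tau$. By Claim~\ref{cl:perm}, a block therefore contributes at most $5n2^{-h/2}$, unless it is nonempty and starts at an exceptional position of $Y$. In that case it contributes at most $n$. Substituting in~\eqref{eq:split} and using Lemma~\ref{lem:pool},
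\[
C_T\le\frac{3\log(n_1+1)}{n_1}+n_1^3(bs^3)^t+b^t\left(\frac{2\log(n+1)}{n}+n2^{-\gamma h}+5\cdot2^{-h/2}\right),
\]
provided that $n\le2^{h/4}$. Take $n_1=\lceil(bs^3)^{-t/4}\rceil$, $n=\lceil s^{-4t}\rceil$ and $\varepsilon>0$ small. Every term is exponentially small in $T$, which proves Theorem~\ref{thm:con}.

\subsection{Proofs of intermediate claims}

For finite measures $A,A'$ on a countable set, put $J(A,A')=\sum(A-A')\log(A/A')$. This symmetrized divergence is additive over independent observations, a property used on trees by K\"ulske and Formentin~\cite{KF}. It is also convex and homogeneous, so adding a common measure to both arguments cannot increase it. For $\kappa\ge0$,
\begin{equation}\label{eq:mask}
J\big((1+\kappa)A+\kappa A',\ \kappa A+(1+\kappa)A'\big)\le\frac{J(A,A')}{1+2\kappa}.
\end{equation}
Indeed, the difference of the arguments is unchanged and their sum is multiplied by $1+2\kappa$. Now use the convexity of $z\mapsto\log\frac{1+z}{1-z}$ on $[0,1)$.

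Let $u',w'$ be independent traces of strings $u,w$. For a letter $a$, let $K_-^a$ count the deleted copies of $a$ after the last survivor of $u$. If that survivor is itself $a$, also count those between the last two survivors. Define $K_+^a$ in the same way from the start of $w$. Set
\[
K=\min\{K_-^0+K_+^1,\ K_-^1+K_+^0\},
\]
with $K=0$ if $u'$ or $w'$ has fewer than two symbols.

\begin{lemma}\label{lem:stage}
Let $A(x)$ be the output law of any channel on input $x$, and let $\bar A(x)$ be its average over a trace of $x$. Then
\[
J\big(\bar A(u01w),\bar A(u10w)\big)\le s^2\,\E\left[\frac{J(A(u'01w'),A(u'10w'))}{1+K/2}\right].
\]
\end{lemma}
\begin{proof}
Write $A_0=A(u'01w')$ and $A_1=A(u'10w')$. The two laws on the left are $s^2\E A_0+R$ and $s^2\E A_1+R$, where
\begin{equation}\label{eq:R}
R=s(1-s)\,\E\big[A(u'0w')+A(u'1w')\big]+(1-s)^2\,\E A(u'w').
\end{equation}
Restoring a symbol counted by $K_-^a$ turns $u'$ into $u'a$. It multiplies the probability of the deletion pattern by $s/(1-s)$. Restoring one counted by $K_+^a$ likewise turns $w'$ into $aw'$. Each pattern arises from at most four such restorations. Pairing a restored letter $a$ with the middle letter $1-a$ in~\eqref{eq:R} gives
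\[
R\ge\frac{s^2}{4}\,\E\big[(K_-^0+K_+^1)A_0+(K_-^1+K_+^0)A_1\big]\ge s^2\,\E\Big[\frac K4(A_0+A_1)\Big].
\]
Discard the rest of $R$, and apply convexity and~\eqref{eq:mask} with $\kappa=K/4$.
\end{proof}

Call a scale $t$ \emph{good} at position $i$ of $y$ if there is $\pi\in[0,1]$ with the following property. Every interval $I$ lying within distance $s^{-t-3}$ of $i$ contains $\pi|I|\pm s^{8-t}$ ones.

\begin{lemma}\label{lem:good}
There is $\gamma>0$ such that, for large $h$, all but $2^{-\gamma h}|y|+2^{O(h)}$ positions of any string $y$ have at most $h/(2\log(1/s))$ bad scales $t<h$.
\end{lemma}
\begin{proof}
This is a John--Nirenberg argument~\cite{JN}. Pad $y$ with zeros. Lay down a dyadic grid, with a uniform random shift, whose largest intervals have length $2^{O(h)}$. Fix a large $q=q(s)$. Call a dyadic interval \emph{rough} if its density of ones differs by more than $2^{-q}$ from that of one of its subintervals $q$ levels down.

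The densities of the dyadic intervals around a uniform point form a martingale in $[0,1]$. At a rough interval, its next $q$ steps have conditional variance at least $2^{-3q}$. So a uniform point of any dyadic interval lies in at most $q2^{3q}$ rough subintervals on average. By iterating Markov's inequality, the fraction of points in more than $\lambda$ rough intervals is $O(2^{-\Omega(\lambda)})$.

Let $t$ be bad at $i$ and larger than a constant. Take the dyadic interval around $i$ with length in $[8s^{-t-3},16s^{-t-3})$. With probability at least $1/2$ it covers all points within $s^{-t-3}$ of $i$, and then it is rough by the choice of $q$. Distinct scales give distinct intervals. A position with $\lambda$ such scales thus lies in at least $\lambda/4$ rough intervals with probability at least $1/3$. Averaging over the shift proves the lemma.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:perm}]
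The exceptional positions are those excluded by Lemma~\ref{lem:good} and those within $2s^{-h-3}$ of an end. The permutation is a product of at most $2^{h/2}$ adjacent exchanges. It suffices to show that each changes the output law by at most $2^{-2h}$.

Fix one exchange. Revealing separately the outputs of all symbols at distance more than $s^{-h-3}$ from it can only increase the total variation. We may therefore discard those symbols and compare strings $u01w$ and $u10w$ of length $N=2^{O(h)}$.

To make divergences finite, subject each read to a geometric number of uniformly random adjacent exchanges, continuing with probability $\eta=(8b)^{-h}$. This changes each output law by at most $8^{-h}$. For two reads that differ by one exchange, the likelihood ratio is now at most $N/\eta$, so $J=O(h)$. Alternating additivity over children with Lemma~\ref{lem:stage}, we bound the divergence at the root by
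\begin{equation}\label{eq:FK}
O(h)\,(bs^2)^h\,\E\prod_{t<h}F_t.
\end{equation}
Here we follow one sequence of successive traces of $(u,w)$, and $F_t=1/(1+K/2)$ at step $t+1$. We show that the expectation is at most $(Cs)^h$. In this proof $C$ denotes absolute constants.

Extend $u$ and $w$ outwards by zeros, keeping $F_t=1$ if a symbol of the extension is among the two nearest survivors on either side. Let $\cF_t$ record the deletions up to time $t$, out to the second survivor on each side. All further symbols are still unexposed, and $F_t$ is $\cF_{t+1}$-measurable. Let $Z_t$ be $s^t$ times the sum of the distances to the two second survivors. Call $t$ \emph{usable} if it is good at the start of the permuted block, $s^{8-t}\ge2^{h/4}$, and $Z_t\le1/s$.

\emph{Usable scales.} Let $t$ be usable. On each side, take the next $s^{-t-2}$ unexposed symbols and split them into pieces of length about $s^{4-t}$. The permutation changes the counts in a piece by $O(s^{8-t})$. So the survivors of a piece at time $t$ are within $Cs^8$ in total variation of a string of Poisson$(s^4)$ length with i.i.d.\ Bernoulli$(\pi)$ letters. There are about $s^{-6}$ pieces. Up to an error $Cs$, we may thus compute $\E[F_t\mid\cF_t]$ as if each side had two fixed letters followed by infinitely many i.i.d.\ letters. The four fixed letters are all deleted except with probability $4s$, and then they only increase $K$.

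It remains to treat i.i.d.\ letters, with probabilities $\pi_0\ge\pi_1$ by symmetry. The number of deleted copies of $a$ in a gap between survivors takes each value with probability at most $s/\pi_a$. Different gaps and the letters of the survivors are independent. Splitting according to the letter of the last survivor on the left,
\[
\Pr(K_-^0+K_+^1=j)\le(j+1)\left(\pi_0\frac{s^2}{\pi_0^2}+\pi_1\frac{s^2}{\pi_0\pi_1}\right)\le4s^2(j+1),
\]
where the second term is absent if $\pi_1=0$. Hence $\E[1/(1+K_-^0+K_+^1)]\le5s$. The same holds for the other sum by reflection. We conclude that $\E[F_t\mid\cF_t]\le Cs$ at usable scales. Therefore $\prod_tF_t$, divided by $Cs$ once for each usable scale, has mean at most $1$.

\emph{Most scales are usable.} We have $Z_0=4$ and $Z_{t+1}\le sZ_t+\Gamma_t$. Given $\cF_t$, the variable $\Gamma_t$ is a sum of four independent geometric variables, each scaled to have mean $1$. So $\sum_tZ_t\le8+2\sum_t\Gamma_t$ and $\E[e^{\Gamma_t/2}\mid\cF_t]\le C$. The probability that $Z_t>1/s$ at more than $h/\log(1/s)$ scales is thus at most $C^h\exp(-h/(4s\log(1/s)))\le s^h$. Otherwise, for large $h$, at most $2h/\log(1/s)$ scales are unusable, and they cost a factor of at most $4^h$.

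So~\eqref{eq:FK} is at most $O(h)(Cbs^3)^h$. For small $c_0$, Pinsker's inequality gives the required bound.
\end{proof}

\section{Achievability bound}\label{sec:ach}

Assume $bs^3>1$. The decoder works from the reads towards the root, estimating the positions of the ones in each ancestor. Recursive reconstruction with anchors appears in~\cite{ADHR}. Clustering the ones of a sparse string by position appears, for one generation, in~\cite{KMMP}.

\emph{The tree.} We first pass to a regular subtree, as in~\cite{Lyons}. Let $2q>0$ be the survival probability of the genealogy. Choose $b_1\in(s^{-3},b)$, let $B=\lceil b_1^{k_0}\rceil$, and let $Z$ be the size of generation $k_0$. On survival, $Z/b^{k_0}$ has a positive limit, so $\Pr(\mathrm{Bin}(Z,q)\ge B)\ge q$ for a large constant $k_0$. By induction on the depth, with probability at least $q$ there is a subtree in which every node at a multiple of $k_0$ generations has exactly $B$ descendants $k_0$ generations later. Condition on the genealogy and use only this subtree.

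By monotonicity we may take $T=k^2$, with $k$ a large multiple of $k_0$. \emph{Level} $j$ is generation $T-jk$, so the reads have level $0$ and the root has level $k$. The \emph{children} of a node are its $D=B^{k/k_0}$ descendants one level down. With $\sigma=s^k$, we have $D\sigma^3\ge1$.

\emph{The code.} Put
\begin{gather*}
\Lambda=e^{k^{3/5}},\qquad G=\Lambda^{10k},\qquad\rho=\Lambda^{6k},\qquad n=\sigma^{-6},\\
U_j=\sigma^{j-k},\qquad G_j=GU_j,\qquad g_j=G_j/(4n),\qquad r_j=\rho\Lambda^jU_j.
\end{gather*}
We suppress immaterial rounding. A root symbol is present in a given level-$j$ node with probability $1/U_j$. The target accuracy at level $j$ is $r_j=\Lambda\sigma r_{j-1}$. With $m=\lfloor\sqrt k\rfloor$,
\begin{equation}\label{eq:scales}
r_{j-m}\le\sigma^3g_j,\qquad k^{O(k)}\sigma^{-O(1)}\Lambda^{-m}\le\sigma^3.
\end{equation}

A block has $2G_0$ zeros. The \emph{position} $y_i$ of a one $i$ is the number of zeros before it. The level-$0$ \emph{window} is $[0,G_0]$. For $0\le j\le k$, the second half of each level-$j$ window contains $\lfloor1/(4\sigma)\rfloor$ windows of level $j+1$. These have length $G_{j+1}$ and are at least $G_{j+1}$ apart. The ones are placed as follows.
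\begin{itemize}
\item For $1\le j\le k$, the first quarter of each level-$j$ window has $n$ \emph{reference sites}, spaced $g_j$ apart. Each holds a run of $\lceil\sigma^2U_j\rceil$ ones.
\item The left end of each level-$(k+1)$ window is a \emph{data site}. It holds a single one if its data bit is $1$, and nothing otherwise.
\end{itemize}
Level-$l$ reference sites are at least $G_l/4$ away from all windows of higher level.

\emph{The decoder.} Let $\chi$ equal $1$ on $[-2,2]$, vanish outside $[-3,3]$, and be linear in between. The mass and moment of a measure $\mu$ near $y$ are
\[
a^r(\mu,y)=\int\chi\Big(\frac{y'-y}{r}\Big)\,d\mu(y'),\qquad
\zeta^r(\mu,y)=\int(y'-y)\,\chi\Big(\frac{y'-y}{r}\Big)\,d\mu(y').
\]
Let $p>0$ be the constant of Claim~\ref{cl:typ}. Let $\varphi$ vanish on $[0,p/8]$, equal $1$ on $[p/4,\infty)$, and be linear in between. Set $\omega(z)=\varphi(z)/z$, with $\omega(0)=0$.

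Each node $v$ receives a measure $\mu_v$. For a read, each one contributes a unit mass at $U_0$ times the number of zeros before it. At level $j\ge1$, put $r=r_{j-1}$ and do the following.
\begin{enumerate}
\item \emph{Pool.} Let $\nu=(D\sigma)^{-1}\sum_w\mu_w$, summed over the children. Restrict it to points within $g_j$ of a level-$j$ window.
\item \emph{Merge.} Multiply the mass at $y$ by $\omega(a^r(\nu,y))$ and move it to
\[
y+\zeta^{3r}(\nu,y)/\max\{p/8,\,a^{3r}(\nu,y)\}.
\]
This is a mean-shift step~\cite{FH}. Call the result $\tilde\mu_v$, and write $\tilde a_v(y),\tilde\zeta_v(y)$ for its mass and moment at radius $r_j$.
\item \emph{Calibrate.} For each level-$j$ window, let $c=\sum_y\tilde\zeta_v(y)/\sum_y\tilde a_v(y)$, summed over its reference sites, with $0/0=0$. Translate the part of $\tilde\mu_v$ within $2g_j$ of this window by $-c$. The result is $\mu_v$. Write $a_v(y),\zeta_v(y)$ for its mass and moment at radius $r_j$.
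\end{enumerate}
A data bit is decoded as $1$ if $\tilde a_v>0$ at its site, where $v$ is the root. After reweighting, an interval of length $2r$ has mass at most $1$, and merging moves mass by at most $9r$. So $\tilde\mu_v$ and $\mu_v$ always give mass $O(1)$ to intervals of length $r_{j-1}$.

\subsection{Proof of achievability bound}

Below, $P$ denotes a quantity of size $k^{O(1)}$ that may change from line to line. Give each pair of a root symbol and a tree edge its own deletion coin. This couples the outputs of blocks obtained from one another by removing or moving ones.

\emph{Modified blocks.} Suppose that the one $i$ lies in a level-$j$ window $W$ of a block $x$. Let $x^{(j,i)}$ be $x$ with all other ones of $W$ removed. Let $x^{[j,i]}$ be the same block with $i$ moved to the left end of $W$. Fix the data bits, and let $\cX_k$ contain only the encoded block. Obtain $\cX_{j-1}$ from $\cX_j$ by adding all $x^{(j,i)}$ and $x^{[j,i]}$ with $x\in\cX_j$. Then $|\cX_0|\le e^{O(k^3)}$. In a block of $\cX_j$, the references of levels at most $j$ are intact, and every other one lies in a level-$(j+1)$ window.

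\emph{Probes.} Let $j\ge1$ and $x\in\cX_j$, and let $i\in W$ be present in the level-$j$ node $v$. Let $a^*_{v,i}$ and $\zeta^*_{v,i}$ be the values of $\tilde a_v$ and $\tilde\zeta_v$ at the left end of $W$ when the input is $x^{[j,i]}$. Condition on the coins above level $j$, and on all coins of the zeros and of the ones outside $W$. The string $x^{[j,i]}$ is the same for every $i\in W$. Hence these pairs are independent over $(v,i)$, with a law depending only on $v$. Let $\bar a_v,\bar\zeta_v$ be their conditional means, let $\bar c_v=\bar\zeta_v/\bar a_v$, and put
\[
\xi_{v,i}=\zeta^*_{v,i}-\bar c_v\,a^*_{v,i}.
\]
The $\xi_{v,i}$ are conditionally independent, exactly centred, and of size $O(r_j)$. At level $0$ put $\xi_{v,i}=0$.

\emph{A one without neighbours.} Write $\avg$ for $(D\sigma)^{-1}$ times the sum over the children that contain $i$. Let $\mathcal Z$ be the set of zeros between $i$ and the left end of $W$, and let $\Delta(w)$ count those present in $w$. At reads containing $i$, put $a^\circ=1$ and $\theta=U_0\Delta-|\mathcal Z|$. At higher nodes containing $i$, put
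\[
a^\circ=\varphi(\avg a^\circ),\qquad\theta=\omega(\avg a^\circ)\avg\theta.
\]
The value $a^\circ_{v,i}$ depends only on the coins of $i$ below $v$.

Let $\cE$ be the event that the following hold for all the blocks, windows and nodes concerned.
\begin{enumerate}[label=(E\arabic*)]
\item A set of $e\le3$ symbols is present in at most $PD\sigma^e$ children of any node.
\item In each node, the numbers of zeros and of ones coming from any interval differ from their means by at most $P\sqrt{1+\text{mean}}$.
\item At level $j$, $|\theta|\le P^k\sqrt G\,U_j$.
\item In a level-$j$ node, the number $N$ of reference sites of a level-$j$ window with exactly one symbol present is at least $\sigma^{-4}/4$. At most $P\sigma^{-2}$ sites have more than one. The sums of $a^*$, $\zeta^*/r_j$ and $a^\circ$ over these $N$ ones are within $P\sqrt N$ of their conditional means.
\item At a level-$j$ node, $|\avg\xi_{w,i}|\le P(D\sigma)^{-1/2}r_{j-1}$.
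\end{enumerate}

\begin{claim}\label{cl:typ}
There is a constant $p>0$ such that, for large $k$, we have $\E[a^\circ_{v,i}\mid i\text{ present in }v]\ge p$ and $\Pr(\cE)\ge1-e^{-k^4}$. On $\cE$ we also have:
\begin{enumerate}
\item[(S)] An interval of length $\lambda\ge g_j$ that meets a level-$j$ window contains at most $P\lambda/g_j$ of the ones present in any level-$j$ node.
\end{enumerate}
\end{claim}

On $\cE$, the rest of the analysis is deterministic. Let $i$ be present in a level-$j$ node. Call it \emph{isolated} there if no other present one is within $40r_{j-1}$, and \emph{remote} if none is within $g_{j+1}$. Let $H_j$ be the following statement, for all $x\in\cX_j$ and all level-$j$ nodes $v$.
\begin{enumerate}[label=(\Alph*)]
\item $\mu_v$ is supported within $14r_{j-1}$ of the positions of the ones present in $v$.
\item If $i$ is isolated, the mass of $\mu_v$ within $14r_{j-1}$ of $y_i$ lies within $r_j$ of $y_i$.
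\item If $i$ is remote and lies in a level-$j$ window, then $|\zeta_v(y_i)-\xi_{v,i}|\le\sigma r_j$.
\item If $j\ge1$, each calibration has $|c|\le r_j/2$. Its denominator is at least $p/3$ times the number of occupied reference sites.
\end{enumerate}
By (E2), the position errors in a read are at most $P\sqrt G\,U_0\le\sigma r_0$. So $H_0$ holds. In the next three claims, assume $\cE$ and $H_0,\dots,H_{j-1}$, and let $v$ have level $j$.

\begin{claim}[Merging]\label{cl:merge}
Let $x\in\cX_{j-1}$. Then $\tilde\mu_v$ is supported within $13r_{j-1}$ of the ones present in $v$. If $i$ is isolated, the mass within $20r_{j-1}$ of $y_i$ lies within $r_j/4$ of $y_i$.
\end{claim}

\begin{claim}[Comparison]\label{cl:comp}
Let $x\in\cX_j$, and let $i$ be remote in $v$ and lie in a level-$j$ window. Then
\[
|\tilde a_v(y_i)-a^*_{v,i}|+|\tilde a_v(y_i)-a^\circ_{v,i}|+|\tilde\zeta_v(y_i)-\zeta^*_{v,i}|/r_j\le\sigma^2.
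\]
\end{claim}

\begin{claim}[Calibration]\label{cl:cal}
$H_j$ holds.
\end{claim}

Claim~\ref{cl:comp} is the main step. It says that all remote ones in a window suffer the same bias, so the references can measure it.

By induction the claims hold at the root. On $\cE$, a data bit $0$ is decoded correctly by Claim~\ref{cl:merge}. A data bit $1$ is decoded correctly with probability at least $p/3$, by Claims~\ref{cl:typ} and~\ref{cl:comp}. So independent uniform data bits each contribute $\Omega(1)$ to the mutual information. A block has at least $5^{-k}U_0$ data bits and length $O(GU_0)$.

Concatenate $2^{k^3}$ independent blocks, each followed by $G_0$ ones. By (E2) and (S), runs of ones inside the trace of a block have length at most $P$, and that trace begins and ends with a zero. With probability $1-o(1)$, the event $\cE$ holds for all blocks and each separator leaves at least $G/2$ ones in every read of the subtree. The decoder then finds all block boundaries.

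Apply Lemma~\ref{lem:pool} to this concatenation. The regular subtree exists with probability at least $q$, and the penalty in the lemma is $e^{O(k^2)}=o(2^{k^3})$. Hence
\[
C_T=\Omega(5^{-k}/G)=\exp(-O(k^{8/5})),
\]
which proves Theorem~\ref{thm:ach}.

\subsection{Proofs of intermediate claims}

\begin{proof}[Proof of Claim~\ref{cl:typ}]
Fix $e\le3$ symbols present in a node, and let $\lambda=Bs^{ek_0}>1$. Let $M_d$ be $\lambda^{-d}$ times the number of descendants, $dk_0$ generations later, that contain all of them. This is a martingale. Hoeffding's lemma gives
\[
\E[e^{tM_{d+1}}\mid M_0,\dots,M_d]\le\exp\big((t+B^2t^2\lambda^{-d})M_d\big).
\]
Iterating, $\sup_d\E e^{tM_d}<\infty$ for some $t>0$. This gives an exponential tail for (E1).

With $e=1$, the Paley--Zygmund inequality gives a constant $p>0$ such that a present symbol reaches at least $D\sigma/2$ children with probability at least $2p$. Suppose their independent values $a^\circ\in[0,1]$ have means at least $p$. Then $\avg a^\circ\ge p/4$ with conditional probability at least $1/2$, for large $k$. Thus $\E a^\circ\ge p$ by induction.

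Items (E2), (E4) and (E5) follow from the Bernstein and Hoeffding inequalities, using (E1) to count the terms in (E5). For (E4), note that a site has exactly one symbol present with probability at least $\sigma^2/2$, and more than one with probability at most $4\sigma^4$.

For (E3), condition on the coins of $i$ and on the zeros present in $v$. Unrolling the recursion gives
\[
\theta=\sum_{z}(\Xi_z-a^\circ U_j)+a^\circ\big(U_j\Delta(v)-|\mathcal Z|\big),
\]
where $z$ runs over the zeros of $\mathcal Z$ present in $v$. The $\Xi_z\in[0,U_0]$ are independent with mean $a^\circ U_j$. Each read has weight at most $(O(1)/(D\sigma))^j$, so (E1) for $\{i,z\}$ implies $\Xi_z\le P^kU_j$. By Markov's inequality, truncating there changes the conditional means negligibly, outside a negligible set of coins of $i$. Hoeffding's inequality and (E2) now give (E3).

For a large enough power $P$ of $k$, each of these $e^{O(k^3)}$ events fails with probability at most $e^{-k^5}$. This bounds $\Pr(\cE^c)$.

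Finally, an interval as in (S) can meet a level-$l$ reference site only if $\lambda\ge g_l$. It then meets $O(\lambda/g_l)$ such sites, each with at most $U_l$ ones, and $U_l/g_l=U_j/g_j$. Data sites obey the bound for $l=k$, and at most $k$ ones have been moved. So the mean number present is $O(k\lambda/g_j)$, and (S) follows from (E2).
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:merge}]
Put $r=r_{j-1}$. Call mass of $\mu_w$ \emph{clean} if it lies within $r$ of a one that is isolated in the child $w$. By (A) and (B), any other mass near a point comes from a child with two ones within $O(r_{j-2})$ of that point. By (S) and (E1), there are at most $PD\sigma^2$ such children. So an interval of length $O(r)$ carries unclean $\nu$-mass at most $P\sigma<p/8$. The same count with single ones shows that its total $\nu$-mass is at most $P$.

Mass at $y$ survives reweighting only if there is clean mass within $3r$, hence a present one within $4r$. It then moves by at most $9r$. This proves the first assertion.

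Let $i$ be isolated in $v$. The mass in question comes from points $y$ with $|y-y_i|\le4r$. The averaging window of such a point gives full weight to the clean mass of $i$, and meets no other clean mass. Its total weight is at least $p/8$. By (S) and (E1), $i$ is remote in all but $PD\sigma^2$ of the children that contain it. By (C) and (E5), the new distance from $y_i$ is therefore at most
\[
O(|\avg\xi_{w,i}|)+P\sigma r\le P\big((D\sigma)^{-1/2}+\sigma\big)r\le P\sigma r=Pr_j/\Lambda\le r_j/4.
\]
The second inequality is the cubic condition $D\sigma^3\ge1$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:comp}]
Let $W$ be the window of $i$. We pass from $x$ to $x^{(j,i)}$, and then to $x^{[j,i]}$. All three blocks lie in $\cX_{j-1}$, so $H_l$ for $l<j$ and Claim~\ref{cl:merge} apply to each. We consider only $v$ and its descendants. In this proof we omit the calibration at $v$, so that $\mu_v$ means $\tilde\mu_v$. Primes refer to the second block of a comparison.

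\emph{Step 1: propagation of a change.} At a level-$l$ node $w$, let $d(w,y)$ be the supremum of $|\int f\,d(\mu_w-\mu'_w)|$ over the $(1/r_l)$-Lipschitz functions $f$ supported in $[y-r_l,y+r_l]$. We claim that
\begin{equation}\label{eq:lip}
d(w,y)\le\frac{P}{\Lambda\sigma}\ \sup_{y'}\ \frac1{D\sigma}\sum_{w'\text{ child of }w}d(w',y').
\end{equation}
Here $y'$ ranges over points within $O(r_{l-1})$ of $y$ or, if $l<j$, of a level-$l$ reference site.

By (A), the restriction in the pooling step cuts only where there is no mass. Let $\delta$ be the local discrepancy of $\nu$ and $\nu'$ at scale $r_{l-1}$. Their local masses are at most $P$, the function $\omega$ is bounded and Lipschitz, and the merging denominator is at least $p/8$. So the weights differ by at most $P\delta$, and the destinations by at most $P\delta r_{l-1}$. A test function, composed with the destination map and multiplied by the weight, is $(P/r_l)$-Lipschitz on an interval of length $O(r_{l-1})$. The discrepancy after merging is therefore at most $P\delta r_{l-1}/r_l=P\delta/(\Lambda\sigma)$. By (D), $|c-c'|/r_l$ is at most a constant times this discrepancy near the reference sites. This proves~\eqref{eq:lip}.

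In each comparison we specify \emph{witnesses}, which are sets of $e$ root symbols. A node containing no witness has the same reads below it for both blocks. Let $N(w)$ count the witnesses present in $w$. Let $F\subseteq W$ contain the old and new positions of the altered ones present in $v$. Suppose $d(w,\cdot)\le d_lN(w)$ at level $l$. By~\eqref{eq:lip} and (E1), we may take
\begin{equation}\label{eq:two}
d_{l+1}=\frac P\Lambda\,\sigma^{e-2}d_l\quad\text{everywhere},\qquad
d_{l+1}=\frac P\Lambda\,\sigma^{e-1}d_l\quad\text{away from }F.
\end{equation}
For the second bound, note that a contributing child contains both a witness and a one near $y'$, by (A). That one is not in the witness, and there are at most $P$ choices for it, by (S).

If we start using the second bound at level $l_0$, the neighbourhoods involved have total radius $O(r_{l_0-1})$. So it can be iterated at distance at least $r_{l_0}/\sigma$ from $F$, provided that the reference sites used are also that far away. If $l_0=0$, the discrepancy there is zero throughout, because positions in a read are measured by zeros alone.

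\emph{Step 2: removing the other ones.} The witnesses are the removed ones, so $e=1$ and $N(v)\le Pn$. Start at $l_0=\max\{0,j-m\}$ from the trivial bound $d_{l_0}=P$. Since $i$ is remote, \eqref{eq:scales} shows that $y_i$ and the references of levels below $j$ are far enough from $F$. Hence the discrepancy at $v$ near $y_i$ is at most $Pn(P/\Lambda)^m\le\sigma^3$.

\emph{Step 3: two bounds for moving $i$.} Now compare $x^{(j,i)}$ with $x^{[j,i]}$. The witnesses are the pairs $\{i,z\}$ with $z\in\mathcal Z$, so $e=2$. Take $F=W$. At level $0$ we have $d_0=U_0/r_0$, and~\eqref{eq:two} gives
\begin{equation}\label{eq:crude}
r_l\,d(w,\cdot)\le P^l\,U_l\,\Delta(w).
\end{equation}
Put
\[
\rho_*=\rho\Lambda^{j-m}\sigma^{-2},\qquad\psi=4n\rho_*/G.
\]
Note that $\psi=\rho_*U_l/g_l$ for every $l$. The calibrations at levels $1\le l<j$ satisfy the stronger bound
\begin{equation}\label{eq:c}
|c-c'|\le P^l\,U_l\,\Delta(w)\,\psi.
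\end{equation}
To see this, switch to the second bound of~\eqref{eq:two} at the least $l_0\ge0$ with $r_{l_0}\le\sigma g_l$. If $l_0=0$, then $c=c'$. Otherwise we gain a factor $\sigma^{l-l_0}$ over~\eqref{eq:crude}. By~\eqref{eq:scales} we have $l_0\le j-m$. The inequality $r_{l_0-1}>\sigma g_l$ then gives $\sigma^{l-l_0}\le\psi$.

\emph{Step 4: the response to the move is almost linear.} For a level-$l$ node $w$ containing $i$, define
\[
\Delta^+(w)=U_l\Delta(w)+G_j,\qquad
\Psi(w)=\psi+\sum_{i'\ne i}\min\Big\{1,\frac{\rho_*U_l}{\operatorname{dist}(y_{i'},W)}\Big\}.
\]
The sum is over the ones present in $w$. Apply (E1) to the sets $\{i\}$, $\{i,z\}$, $\{i,i'\}$ and $\{i,z,i'\}$. Since $U_l=\sigma U_{l-1}$, we get
\begin{equation}\label{eq:avg}
\avg\Delta^+\le P\Delta^+(w),\qquad\avg\Psi\le P\Psi(w),\qquad\avg(\Delta^+\Psi)\le P\Delta^+(w)\Psi(w).
\end{equation}
In particular $|\theta|\le P^{l+1}\Delta^+$.

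Let $a,\zeta$ be the mass and moment of $\mu_w$ at the old position of $i$. Let $a',\zeta'$ be those of $\mu'_w$ at its new position. We show by induction on $l$ that
\begin{equation}\label{eq:lin}
|a-a^\circ|\le P_1^{\,l+1}\Psi,\qquad r_l|a-a'|+|\zeta-\zeta'-\theta|\le P_2^{\,l+1}\Delta^+\Psi.
\end{equation}
Here $P_1$ is a large fixed power of $k$, and $P_2$ is a much larger one.

Suppose first that another one of $w$ lies within $40r_{l-2}$ of $W$. All other ones are at least $G_j$ from $W$, so~\eqref{eq:scales} gives $l\le j-m+1$. Then $\rho_*U_l\ge40r_{l-2}$, and so $\Psi\ge1$. The first bound in~\eqref{eq:lin} is now trivial. The second follows from~\eqref{eq:crude} and the bound on $\theta$, since moving the centre of a test function by at most $G_j$ changes $r_la$ and $\zeta$ by at most $PG_j$.

Suppose next that there is no such one. At level $0$, the left sides of~\eqref{eq:lin} vanish. At higher levels, (A) and (B) show that the pooled mass near $i$ is a single cluster of radius $r_{l-1}$. It is merged into one atom. By (B) or Claim~\ref{cl:merge}, the test functions at radius $r_l$ give this atom full weight. Thus
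\[
a=\varphi(\avg a),\qquad\zeta=\omega(\avg a)\avg\zeta-ca,
\]
and likewise with primes. Subtracting,
\begin{align*}
\zeta-\zeta'-\theta={}&\omega(\avg a)\avg(\zeta-\zeta'-\theta)
+\big(\omega(\avg a)-\omega(\avg a')\big)\avg\zeta'\\
&+\big(\omega(\avg a)-\omega(\avg a^\circ)\big)\avg\theta-(ca-c'a').
\end{align*}
Both $\varphi$ and $\omega$ are bounded and Lipschitz. So the bounds on $|a-a^\circ|$ and $r_l|a-a'|$ follow from the induction hypothesis and~\eqref{eq:avg}. The same goes for the first two terms above, since $|\avg\zeta'|\le Pr_{l-1}$. The third term is at most $P^{l+1}P_1^{\,l}\Delta^+\Psi$. The last is bounded by~\eqref{eq:c} and $|c|\le r_l$. This proves~\eqref{eq:lin}.

At $v$, (E2) gives $\Delta^+\le3G_j$. Applying (S) to $O(k^2)$ dyadic ranges of distance gives $\Psi\le P\psi$. Moreover,
\[
G_j\psi=4n\sigma^{-2}\Lambda^{-m}r_j.
\]
By~\eqref{eq:scales}, \eqref{eq:lin} and (E3), each of $|a-a^\circ|$, $|a-a'|$ and $|\zeta-\zeta'|/r_j$ is $O(\sigma^3)$. Together with Step~2, this proves the claim.
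\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:cal}]
Fix a level-$j$ window. By Claim~\ref{cl:merge}, its unoccupied reference sites contribute nothing. The $N\ge\sigma^{-4}/4$ singly occupied sites hold remote ones. Each of the other occupied sites contributes mass $O(1)$ and moment $O(r_j)$. Claim~\ref{cl:comp} and (E4) therefore give
\[
\sum_y\tilde a_v(y)=N\big(\bar a_v+O(P\sigma^2)\big),\qquad
\sum_y\tilde\zeta_v(y)=N\big(\bar\zeta_v+O(P\sigma^2r_j)\big).
\]
Comparison with $a^\circ$ shows that the first sum is at least $pN/2$. Hence $|c-\bar c_v|\le P\sigma^2r_j$.

By Claim~\ref{cl:merge}, singly occupied sites satisfy $|\tilde\zeta_v|\le r_j\tilde a_v/4$. So $|c|\le r_j/2$, which proves (D). Then (A) and (B) follow from Claim~\ref{cl:merge}. Finally, if $i$ is remote, Claim~\ref{cl:comp} gives
\[
\zeta_v(y_i)=\tilde\zeta_v(y_i)-c\,\tilde a_v(y_i)=\xi_{v,i}+O(P\sigma^2r_j),
\]
which proves (C).
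\end{proof}

\section{Uniformly random strands}\label{sec:unif}

In a dense string, even a copy that loses both exchanged symbols can imitate either order. This gives a fourth factor of $s$.

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
The case $bs^2<1$ was settled for all inputs in Section~\ref{sec:con}, so assume $b>1$. In the setting of Lemma~\ref{lem:stage}, consider the two deleted stretches next to the exchanged pair. Let $K^{01}$ be the total number of subsequences $01$ lying within one of these stretches, and define $K^{10}$ likewise. Restoring such a subsequence multiplies the probability of the deletion pattern by $s^2/(1-s)^2$. Each pattern arises at most twice. So the last term of~\eqref{eq:R} is at least $\frac{s^2}2\E[K^{01}A_0+K^{10}A_1]$. Lemma~\ref{lem:stage} therefore also holds with the factor
\[
F=\frac1{1+\min\{K^{01},K^{10}\}}
\]
in place of $1/(1+K/2)$.

Follow successive traces of an infinite uniform string, exposing it only as far as the nearest survivor on each side. At each step, each side consists of one exposed letter followed by uniform letters. The length $N$ of the longer deleted stretch satisfies $\Pr(N=j)\le2s^2(j+1)$. Except with probability $Ce^{-N/C}$, both letters occur at least $N/8$ times in each half of that stretch. Here $C$ is absolute. Thus $\E[F\mid N]\le C/(1+N)^2$, and the mean of $F$ given the past is at most $Cs^2\log(2/s)$.

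Argue as for~\eqref{eq:FK}, keeping $s^{-2T}$ symbols on each side. The probability that either side dies out is at most $2\exp(-s^{-T})$. So, away from the ends, an adjacent exchange has expected divergence $O(T)(Cbs^4\log(2/s))^T$. For small $c_1$ and large $T$, its expected effect in total variation is at most $2^{-T}$.

Now cut $X$ into independent blocks of length $n$, and reveal the number of ones in each. A uniformly random permutation of one block is a product of at most $n^2$ adjacent exchanges, and all intermediate strings are uniform. Its expected effect is therefore at most $n^2 2^{-T}$. As in Section~\ref{sec:con}, independence and the continuity of conditional entropy give
\[
\limsup_{L\to\infty}\frac{I(X;V_T(X))}L\le\frac{\log(n+1)}n+3n2^{-T/2}.
\]
Take $n=\lceil2^{T/4}\rceil$.
\end{proof}

\end{document}
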